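# Instance-Optimal Faithful Rule Extraction for Tabular Cell Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Chain (MC) models fill missing table cells by summing the weights of relational paths. Every such model has a faithful Datalog program, but the known bound on its number of rules is doubly exponential in the model's depth. We determine how large a faithful program must be for each individual model. The answer is governed by one integer $\kappa$, the *exact cutoff*, which can be arbitrarily smaller than the cardinality bound used so far. Every model $\mathcal M$ of bit size $\|\mathcal M\|$ has a faithful nonrecursive program with auxiliary predicates that has polynomially many rules and total size $O(\kappa+\|\mathcal M\|^2)$. Conversely, if $\kappa\ge2$, every faithful program has size at least $\kappa$, even with recursion and stratified negation. We also obtain two exact results. The least cardinality bound that suffices in the original rule format is $\kappa$. Unless $\kappa$ is small relative to the table arities, the least number of variables per rule is $\kappa+2$.

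## 1 Introduction

A missing entry of a table can often be inferred from other rows, possibly in other tables. When a learned model makes this inference, it is useful to have a program that is *faithful* to the model, meaning that the two agree on every database. Such a program is an exact logical specification of what was learned, and its size decides whether it can be written down at all.

Faithful rule extraction was first studied for binary relations (Tena Cucala et al., 2022; 2023; Wang et al., 2024). Anonymous (2026) extended it to tables of any arity by introducing MC models. Their Theorem 1 gives each MC model a faithful program with at most

$$\delta\nu\big[2(C+1)^{|\Omega|-1}\big]^{\nu-1} \tag{1}$$

rules. Here $\delta$ is the number of tables and $\nu$ is their largest arity. The set $\Omega$ of path schemas is exponentially large in the depth $L$. The number $C$ is the largest number of paths that a single positive-weight schema needs in order to trigger a prediction.

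This result leaves open whether a program really has to count up to $C$, and how much syntax the counting requires. We answer both questions model by model, and not only in the worst case.

We make three contributions. (1) We identify the exact cutoff $\kappa$, show that it can replace $C$ in bound (1), and show that no smaller cardinality suffices (Section 3). (2) We construct a faithful nonrecursive program of size $O(\kappa+\|\mathcal M\|^2)$ with polynomially many rules. The coefficient of $\kappa$ is an absolute constant, independent of the depth, the rank and the schema (Section 4). (3) We prove matching lower bounds on size and on variables for every model (Section 5).

The programs of Section 4 use auxiliary predicates and the constants $0$ and $1$, whereas those counted in (1) do not. Proposition 1 shows that doubly exponentially many rules can be necessary without auxiliary predicates. Appendix A discusses related work and the origins of our techniques. Appendix B contains all proofs.

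## 2 Background

**Databases and Paths.** We fix predicates $P_1,\dots,P_\delta$ with arities $2\le|P_h|\le\nu$. A database $\mathcal D$ is a finite set of facts, each either complete or containing one null. A *target* is a pair $(h,t)$ with $1\le t\le|P_h|$. A $P_h$-fact with its null at position $t$ is encoded by a predicate $P_h^t$ applied to its known constants $(c_r)_{r\ne t}$.

A *transition* is a triple $(P_h,p,q)$ with $p\neq q$ positions of $P_h$. We number the transitions $1,\dots,K-1$ and call $K$ the *idle letter*. Both $\nu$ and the number $\tau$ of targets are less than $K$. For a transition $d=(P_h,p,q)$, the relation $E_d$ consists of the pairs occurring at positions $p,q$ of a complete $P_h$-fact of $\mathcal D$. The relation $E_K$ is the identity on the constants of $\mathcal D$.

A *path* matching a word $w=d_1\cdots d_\ell$ over $[K]=\{1,\dots,K\}$ is a sequence $a_0,\dots,a_\ell$ of constants with $(a_{j-1},a_j)\in E_{d_j}$ for all $j$. We write $\#_{\mathcal D}(w,a,c)$ for the number of such paths from $a$ to $c$. Deleting idle letters does not change this number. A *path schema* is a word without idle letters. The set $\Omega$ contains the schemas of length at most $L$, including the empty schema $\top$.

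**MC Models.** An MC model $\mathcal M$ of rank $N$ and depth $L$ has a threshold $\beta\ge0$ and a tensor $\mathbf b^{h,t}\in[0,1]^{N\times L\times K}$ for each target. We usually leave the target implicit. The weight of a word in $[K]^L$ is

$$W(d_1\cdots d_L)=\sum_{i=1}^N\prod_{j=1}^L\mathbf b(i,j,d_j).$$

The weight $\mathtt{wt}(\omega)$ of a schema is the total weight of the words that become $\omega$ when idle letters are deleted. Given an incomplete fact, a constant $c$ of $\mathcal D$ has score

$$s=\sum_{r\ne t}\sum_{w\in[K]^L}W(w)\,\#_{\mathcal D}(w,c_r,c)=\sum_{r\ne t}\sum_{\omega\in\Omega}\mathtt{wt}(\omega)\,\#_{\mathcal D}(\omega,c_r,c). \tag{2}$$

The fact completed by $c$ belongs to $T_{\mathcal M}(\mathcal D)$ exactly when $s>\beta$. Equation (2) is Lemma 1 of Anonymous (2026), and we take it as the definition of the model.

Put $C(\omega)=\lfloor\beta/\mathtt{wt}(\omega)\rfloor+1$ if $\mathtt{wt}(\omega)>0$, and $C(\omega)=0$ otherwise. The number $C$ in (1) is the maximum of $C(\omega)$ over all targets and all $\omega\ne\top$.

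The model has $\mu=\tau NLK$ tensor entries. It has *precision* $\rho\ge\log_2\mu$ if these entries and $\beta$ are fractions with a common denominator $Q\le2^\rho$ and numerators at most $2^\rho$. We then write $\|\mathcal M\|=\mu\rho$. Every rational model has finite precision.

**Datalog.** Rule bodies may contain atoms, inequalities, and disjunctions of inequalities. Every variable of a rule must occur in a body atom. Input predicates occur only in bodies. Heads use auxiliary predicates or output predicates $\hat P_h$. A program is *faithful* to $\mathcal M$ if, on every $\mathcal D$, its least fixpoint contains $\hat P_h(\mathbf c)$ exactly when $P_h(\mathbf c)\in T_{\mathcal M}(\mathcal D)$.

The *size* of a program is its number of occurrences of predicates and terms. Its *width* is the largest number of distinct variables in a rule. A program is *flat* if its bodies mention no predicates other than input predicates. Flat programs correspond to the single round of rule application used by Anonymous (2026).

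**MC Rules.** An MC rule is a flat rule that completes a $P_h^t$-fact by a value $y$. It may require some known constants $c_r$ to equal $y$, which we record by $e_r\in\{0,1\}$. Its other conditions have the form "at least $n_{r,\omega}$ paths matching $\omega\ne\top$ lead from $c_r$ to $y$". The numbers $n_{r,\omega}$ are its *cardinalities*, and only those above one need inequalities. The program $\mathcal R_{\mathcal M}$ counted in (1) consists of the MC rules with $0\le n_{r,\omega}\le C(\omega)$ and

$$\sum_{r\ne t}\Big(e_r\,\mathtt{wt}(\top)+\sum_{\omega\ne\top}n_{r,\omega}\,\mathtt{wt}(\omega)\Big)>\beta. \tag{3}$$

## 3 The Exact Cutoff of an MC Model

A schema of small weight makes $C$ large. However, its paths may force the existence of paths of a heavier schema, and then they need not be counted very far. This section identifies the schemas that determine how far a program must count.

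### 3.1 Cutoff Definition

**Definition 1.** *Let $\omega=d_1\cdots d_\ell$ be a nonempty schema and let $z_0,\dots,z_\ell$ be distinct constants. The* canonical database *$\mathcal D_\omega$ has facts $F_1,\dots,F_\ell$. If $d_j=(P,p,q)$, then $F_j$ is a $P$-fact with $z_{j-1}$ at position $p$, $z_j$ at position $q$, and distinct fresh constants elsewhere. A schema $\omega'$* covers *$\omega$ if $\#_{\mathcal D_\omega}(\omega',z_0,z_\ell)>0$.*

**Definition 2.** *A schema is* exposed *for a target if it has length at least two, has positive weight, and is covered by no other schema of positive weight for that target. The* exact cutoff *$\kappa$ of $\mathcal M$ is the maximum of $C(\omega)$ over all targets and their exposed schemas, or $1$ if there are none.*

Clearly $\kappa\le\max(C,1)$. For a model of finite precision, $\kappa$ can be computed from the definition in time polynomial in $\|\mathcal M\|$ and $K^L$.

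**Example 1.** *Let $R,S$ be the forward transitions of two binary predicates, and let $R^-$ be the reverse of $R$. A model with $N=2$, $L=4$ and $\beta=1/2$ can give weight $\varepsilon$ to $RS$, weight $1$ to $RR^-RS$, and weight $0$ to everything else. The second schema covers the first. Hence $\kappa=1$, although $C>1/(2\varepsilon)$.*

### 3.2 Cutoff Interpretation

Covering is tested on one database, but it compares path counts on all databases.

**Lemma 1.** *If $\omega'$ covers $\omega$, then $\#_{\mathcal D}(\omega',a,c)\ge\#_{\mathcal D}(\omega,a,c)$ for all $\mathcal D,a,c$. Moreover, either $\omega'=\omega$ or $\omega'$ is longer than $\omega$.*

Let $s_k$ be the value of (2) when every path count is replaced by its minimum with $k$.

**Lemma 2.** *For every $k\ge\kappa$, we have $s>\beta$ if and only if $s_k>\beta$.*

This already sharpens (1) without changing the rule format.

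**Theorem 1.** *The rules of $\mathcal R_{\mathcal M}$ whose cardinalities are at most $\kappa$ form a faithful program with at most $\delta\nu[2(\kappa+1)^{|\Omega|-1}]^{\nu-1}$ rules. If $\kappa\ge2$, every faithful program of MC rules uses a cardinality of at least $\kappa$. A faithful Datalog program without inequalities exists if and only if $\kappa=1$.*

## 4 Succinct Rule Extraction for the MC Model

We now construct a program whose size is linear in $\kappa$. Throughout this section, $k=\max(\kappa,2)$, $\lambda=\log_2k$ and $\Lambda=K^L$.

### 4.1 Auxiliary Rules

We first pass to integer weights.

**Lemma 3.** *For each target there are nonnegative integers $V(w)$ and $\theta$ such that $\mathcal M$ outputs $c$ exactly when*

$$\sum_{r\ne t}\sum_{w\in[K]^L}V(w)\min\big(\#_{\mathcal D}(w,c_r,c),k\big)\ge\theta. \tag{4}$$

*For precision $\rho$, one can take $V=Q^LW$ and $\theta=Q^L\beta+1$. These integers and $k$ then have $O(L\rho)$ bits. For arbitrary real parameters, $O(\Lambda\log(\Lambda k))$ bits suffice.*

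Let $B\ge L\lceil\log_2K\rceil$ be least such that $2^B$ exceeds $k$, $\theta$ and $\nu k\sum_wV(w)$ for every target. For finite precision, we also require $2^B>NQ^L$. Thus $B=O(L\rho)$ for finite precision, and $B=O(\Lambda\log(\Lambda k))$ for real parameters.

We code numbers by $B$-tuples over the constants $0,1$, and letters by $\lceil\log_2K\rceil$-tuples. An unused code is treated as a letter $d$ with $E_d=\emptyset$. A number or letter written in a rule stands for its code. The following predicates are defined by $O(K)$ rules of total size $O(B^2+K(\nu+B))$.

- $\mathsf{Bit}$ holds for $0$ and $1$. We write $\mathsf{Bits}(\mathbf v)$ for its conjunction over a tuple $\mathbf v$.
- $\mathsf{Add}$ and $\mathsf{Mul}$ are the graphs of integer addition and multiplication, restricted to numbers below $2^B$. Each is tested by a NAND circuit with $O(B^2)$ gates. We list the truth table of NAND as four facts. The defining rule applies $\mathsf{Bits}$ to the inputs and has one atom per gate, with the output fixed to $1$.
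- $\mathsf{Dom}$ holds for the constants of $\mathcal D$. It has one rule for each position of each input predicate.
- $\mathsf E(d,x,y)$ holds when $(x,y)\in E_d$. It has one rule per letter.

An arithmetic condition in square brackets abbreviates a conjunction with one $\mathsf{Add}$ or $\mathsf{Mul}$ atom per operation. For instance, $[\mathbf n\le\mathbf n']$ is $\mathsf{Add}(\mathbf n,\mathbf e,\mathbf n')$ with $\mathbf e$ fresh.

We also need to say that no constant other than $z$ occurs twice in a tuple $\mathbf u$ of length $m$. For $m\ge3$, choose three disjoint sets of $\lfloor m/3\rfloor$ positions, and let $\mathbf u^{(g)}$ be $\mathbf u$ without the $g$-th set. The rules are

$$\begin{aligned}
\mathsf{Dist}_1(z,u)&\leftarrow\mathsf{Dom}(z)\wedge\mathsf{Dom}(u),\\
\mathsf{Dist}_2(z,z,z)&\leftarrow\mathsf{Dom}(z),\\
\mathsf{Dist}_2(z,u,u')&\leftarrow\mathsf{Dom}(z)\wedge\mathsf{Dom}(u)\wedge\mathsf{Dom}(u')\wedge u\not\approx u',\\
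\mathsf{Dist}_m(z,\mathbf u)&\leftarrow\textstyle\bigwedge_{g=1}^3\mathsf{Dist}_{m-\lfloor m/3\rfloor}(z,\mathbf u^{(g)}).
\end{aligned}$$

### 4.2 Counting Rules

Paths may branch at any of the $L$ steps. Allowing for $k$ branches at every step would cost $Lk$ symbols. We avoid this with a heavy-path decomposition. Given $n$ paths from $x$, let $z$ be the successor used by most of them. Every other successor carries at most $n/2$ of the paths, so rules of half the size can handle it. The rules for these side branches are shared by all $L$ steps.

For each *level* $0\le i\le\lfloor\lambda\rfloor$, put $k_i=\lfloor k/2^i\rfloor$ and $m_i=\max(1,k_i-1)$. Below, $\mathbf d$ is a tuple of variables for one letter, $\mathbf w$ is a tuple for $L-1$ letters, and $1\le j\le L$.

$$\mathsf{Cnt}_{i,0}(K\cdots K,x,x,1)\leftarrow\mathsf{Dom}(x) \tag{5}$$

$$\mathsf{Cnt}_{i,j}(\mathbf{dw},x,y,\mathbf n)\leftarrow\mathsf{Side}_i(\mathbf{dw},x,z,y,\mathbf n')\wedge\mathsf{Cnt}_{i,j-1}(\mathbf wK,z,y,\mathbf n'')\wedge[\mathbf n=\mathbf n'+\mathbf n''] \tag{6}$$

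$$\mathsf{Side}_i(\mathbf{dw},x,z,y,\mathbf n)\leftarrow\mathsf E(\mathbf d,x,z)\wedge\mathsf{Sum}_{i,m_i}(\mathbf{dw},x,z,y,\mathbf u,\mathbf n)\wedge\mathsf{Dist}_{m_i}(z,\mathbf u) \tag{7}$$

$$\begin{aligned}\mathsf{Sum}_{i,m}(\mathbf{dw},x,z,y,\mathbf u'\mathbf u'',\mathbf n)\leftarrow{}&\mathsf{Sum}_{i,\lceil m/2\rceil}(\mathbf{dw},x,z,y,\mathbf u',\mathbf n')\\&\wedge\mathsf{Sum}_{i,\lfloor m/2\rfloor}(\mathbf{dw},x,z,y,\mathbf u'',\mathbf n'')\wedge[\mathbf n=\mathbf n'+\mathbf n'']\end{aligned} \tag{8}$$

$$\mathsf{Sum}_{i,1}(\mathbf{dw},x,z,y,u,\mathbf n)\leftarrow\mathsf E(\mathbf d,x,u)\wedge\mathsf{Dom}(z)\wedge u\not\approx z\wedge\mathsf{Cnt}_{i+1,L}(\mathbf wK,u,y,\mathbf n) \tag{9}$$

$$\mathsf{Sum}_{i,1}(\mathbf{dw},x,z,y,z,0)\leftarrow\mathsf E(\mathbf d,x,z)\wedge\mathsf{Dom}(y)\wedge\mathsf{Bits}(\mathbf w) \tag{10}$$

Rule (8) is used for $m\ge2$, and rule (9) is omitted at the last level. We include the rules for $\mathsf{Sum}_{i,m}$ and $\mathsf{Dist}_m$ only for those $m$ on which (7) depends. The tuple $\mathbf u$ lists the side branches, padded with copies of $z$.

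**Lemma 4.** *If $\mathsf{Cnt}_{0,L}(v,a,c,n)$ is derived, then $n\le\#_{\mathcal D}(v,a,c)$. This fact is derived whenever $1\le n\le\min(\#_{\mathcal D}(v,a,c),k)$. The counting and distinctness rules are nonrecursive, number $O(\lambda(L+\lambda))$, and have total size $O(k+B\lambda(L+\lambda))$.*

The word $v$ is an argument of the predicate, so one copy of these rules serves all path schemas and all targets.

### 4.3 Faithful Rule Extraction

Each target has its own copy of the remaining rules. The predicate $\mathsf{Wt}$ holds for the pairs $(w,V(w))$ with $w\in[K]^L$. For real parameters, we list these pairs as facts. For finite precision, we list the facts $\mathsf{Par}_{i,j}(d,Q\,\mathbf b(i,j,d))$ and add the rule

$$\mathsf{Wt}(\mathbf d_1\cdots\mathbf d_L,\mathbf a)\leftarrow\bigwedge_{i,j}\mathsf{Par}_{i,j}(\mathbf d_j,\mathbf a_{ij})\wedge\Big[\mathbf a=\sum_i\prod_j\mathbf a_{ij}\Big].$$

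We then sum over words one letter at a time. The argument $\mathbf v$ of $\mathsf{Tot}_j$ stands for $j$ letters, and $0\le j<L$ in (13).

$$\mathsf{Tot}_L(\mathbf v,x,y,0)\leftarrow\mathsf{Bits}(\mathbf v)\wedge\mathsf{Dom}(x)\wedge\mathsf{Dom}(y) \tag{11}$$

$$\mathsf{Tot}_L(\mathbf v,x,y,\mathbf s)\leftarrow\mathsf{Cnt}_{0,L}(\mathbf v,x,y,\mathbf n)\wedge\mathsf{Wt}(\mathbf v,\mathbf a)\wedge[\mathbf n\le k]\wedge[\mathbf s=\mathbf a\cdot\mathbf n] \tag{12}$$

$$\mathsf{Tot}_j(\mathbf v,x,y,\mathbf s)\leftarrow\bigwedge_{d=1}^K\mathsf{Tot}_{j+1}(\mathbf vd,x,y,\mathbf s_d)\wedge\Big[\mathbf s=\sum_d\mathbf s_d\Big] \tag{13}$$

$$\hat P_h(x_1,\dots,x_{|P_h|})\leftarrow P_h^t\big((x_r)_{r\ne t}\big)\wedge\bigwedge_{r\ne t}\mathsf{Tot}_0(x_r,x_t,\mathbf s_r)\wedge\Big[\theta\le\sum_{r\ne t}\mathbf s_r\Big] \tag{14}$$

Let $\mathcal S_{\mathcal M}$ consist of all rules of this section. The next theorem is our main result. All its implied constants are absolute.

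**Theorem 2.** *The program $\mathcal S_{\mathcal M}$ is nonrecursive and faithful to $\mathcal M$.*

1. *If $\mathcal M$ has precision $\rho$, then $\mathcal S_{\mathcal M}$ has size $O(\kappa+\|\mathcal M\|^2)$. It has $O(\mu+\lambda(L+\lambda))$ rules, which is $O(\mu+L^2\rho^2)$.*
2. *For arbitrary real parameters and any rank, $\mathcal S_{\mathcal M}$ has size $O(\kappa+K^{4L})$.*
3. *There is also a faithful nonrecursive program without constants whose width is at most $\max(k+2,\nu)$.*

In case 1, once $\kappa$ is known, the program can be written in time polynomial in $\kappa+\|\mathcal M\|$.

## 5 Optimality of the Extracted Programs

### 5.1 Lower Bounds for Every Model

The following bounds allow recursion, auxiliary predicates of any arity, and arbitrary constants.

**Theorem 3.** *Let $\mathcal M$ be any MC model with $\kappa\ge2$. Every faithful program has width at least $\kappa+2$. If stratified negation is allowed, every faithful program still has width, and hence size, at least $\kappa$.*

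Combining Theorems 2 and 3 gives the following.

**Corollary 1.** *Let $\kappa\ge2$.*

1. *For a model of finite precision, the least size of a faithful program lies between $\kappa$ and $O(\kappa+\|\mathcal M\|^2)$.*
2. *For a fixed database schema and depth, this least size is $\Theta(\kappa)$, uniformly over all ranks and real parameters.*
3. *If $\kappa\ge\nu-2$, the least width of a faithful program is exactly $\kappa+2$.*

The condition in item 3 always holds for tables of arity at most four. This includes all benchmarks used by Anonymous (2026).

### 5.2 Limits of Rule Extraction

Theorem 2 uses auxiliary predicates, and our computation of $\kappa$ takes time exponential in $L$. The next two results explain why.

**Proposition 1.** *For each $L\ge2$ there is a model of rank one and precision $O(L)$, over two binary predicates, such that $\kappa=2^{L-1}$ and every faithful flat program has at least $\binom{2\kappa}{\kappa}$ rules.*

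For these models, $\mathcal S_{\mathcal M}$ has $O(L^2)$ rules and size $O(\kappa)$.

**Proposition 2.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm extracts a faithful program from every finite-precision model in time polynomial in $\|\mathcal M\|$ and the least size of a faithful program.*

## 6 Conclusion and Future Work

The exact cutoff determines the cardinalities, the number of variables and, up to a constant factor and an additive polynomial, the program size needed to describe an MC model. We do not know whether the term $\|\mathcal M\|^2$ can be made linear. Our results concern the length of faithful descriptions, and we make no claim about their readability or evaluation time. It would be useful to measure $\kappa$ on trained models, and to study training objectives that keep it small.

## References

Anonymous. Faithful rule learning for tabular cell completion. Submission to ICLR 2027, 2026.

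A. Bonifati, S. Dumbrava, G. Fletcher, J. Hidders, M. Hofer, W. Martens, F. Murlak, J. Shinavier, S. Staworko, and D. Tomaszuk. Threshold queries in theory and in the wild. arXiv:2106.15703, 2021.

D. Calvanese, G. De Giacomo, M. Lenzerini, and M. Y. Vardi. Reasoning on regular path queries. *SIGMOD Record*, 32(4), 2003.

A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In *STOC*, 1977.

S. Chaudhuri and M. Y. Vardi. Optimization of real conjunctive queries. In *PODS*, 1993.

G. Gottlob and T. Schwentick. Rewriting ontological queries into small nonrecursive Datalog programs. arXiv:1106.3767, 2011.

N. Immerman. Upper and lower bounds for first order expressibility. *Journal of Computer and System Sciences*, 25(1), 1982.

P. G. Kolaitis and M. Y. Vardi. On the expressive power of Datalog: tools and a case study. *Journal of Computer and System Sciences*, 51(1), 1995.

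S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271(5), 1961.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

D. J. Tena Cucala, B. Cuenca Grau, and B. Motik. Faithful approaches to rule learning. In *KR*, 2022.

D. J. Tena Cucala, B. Cuenca Grau, B. Motik, and E. V. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. In *KR*, 2023.

X. Wang, D. J. Tena Cucala, B. Cuenca Grau, and I. Horrocks. Faithful rule extraction for differentiable rule learning models. In *ICLR*, 2024.

## A Extended Related Work

**Faithful Rule Extraction.** The closest result is Theorem 1 of Anonymous (2026), from which we take the model, the MC rules and the idea of truncating path counts. Wang et al. (2024) used inequalities to count paths in faithful programs for DRUM. Tena Cucala et al. (2023) bounded the aggregation of monotonic max-sum GNNs by a model-dependent capacity. These works give bounds that are sufficient. To our knowledge, no matching bounds for each individual model have been published.

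**Counting and Query Containment.** Canonical databases go back to Chandra & Merlin (1977). For binary predicates, covering is the folding relation used for path queries with inverses (Calvanese et al., 2003). Lemma 1 adapts the observation that surjective homomorphisms give containment under bag semantics (Chaudhuri & Vardi, 1993). Bonifati et al. (2021) study counting answers up to a threshold, with evaluation time as the cost measure.

**Succinct Programs and Lower Bounds.** We follow Gottlob & Schwentick (2011) in using bit tuples and truth tables inside nonrecursive Datalog. The heavy-path idea comes from Sleator & Tarjan (1983). The real case of Lemma 3 is the classical argument for integer threshold weights (Muroga et al., 1961). Theorem 3 uses pebble-game arguments (Immerman, 1982; Kolaitis & Vardi, 1995), written out as inductions. Proposition 1 uses the standard preservation of conjunctive queries under direct products.

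## B Proofs

### B.1 Proof of Lemma 1

Fix a path $\pi$ in $\mathcal D_\omega$ from $z_0$ to $z_\ell$ that matches $\omega'$. Each step joins two distinct constants of some fact $F_j$. Distinct facts share no constants, except that $F_j$ and $F_{j+1}$ share $z_j$. The first step uses $F_1$, the last uses $F_\ell$, and the index changes by at most one between steps. Hence $\pi$ has at least $\ell$ steps and visits every $z_j$.

If $\pi$ has exactly $\ell$ steps, then $\pi=z_0,\dots,z_\ell$ and step $j$ uses $F_j$. The constants of $F_j$ are distinct, so the transition of this step is $d_j$. Thus $\omega'=\omega$.

Now let $a_0,\dots,a_\ell$ be a path from $a$ to $c$ matching $\omega$ in $\mathcal D$. Choose a witnessing fact for each step, and map $F_j$ to the $j$-th witness position by position. This defines a homomorphism $g:\mathcal D_\omega\to\mathcal D$ with $g(z_j)=a_j$. Then $g(\pi)$ is a path from $a$ to $c$ matching $\omega'$. Since $\pi$ is fixed and visits every $z_j$, the path $g(\pi)$ determines $a_0,\dots,a_\ell$. So the paths matching $\omega$ inject into those matching $\omega'$. □

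### B.2 Proof of Lemma 2

We have $s_k\le s$, so it suffices to show that $s_k<s$ implies $s_k>\beta$. If $s_k<s$, then $\#_{\mathcal D}(\omega,c_r,c)>k$ for some $r$ and some $\omega$ of positive weight. Schemas of length at most one have counts at most one, so $\omega$ has length at least two.

Let $\omega'$ be a longest positive-weight schema covering $\omega$. It exists because $\omega$ covers itself. Any other positive-weight schema covering $\omega'$ would be longer by Lemma 1. It would also cover $\omega$, by the same lemma applied to $\mathcal D_\omega$. Hence $\omega'$ is exposed, and $C(\omega')\le\kappa\le k$. Lemma 1 gives $\#_{\mathcal D}(\omega',c_r,c)>k$, so $s_k\ge k\,\mathtt{wt}(\omega')>\beta$. □

### B.3 Test Databases

Assume $\kappa\ge2$. Fix a target $(h,t)$ and an exposed schema $\omega$ of length $\ell\ge2$ with $C(\omega)=\kappa$. For integers $n$, we then have $n\,\mathtt{wt}(\omega)>\beta$ exactly when $n\ge\kappa$.

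Add to $\mathcal D_\omega$ a $P_h^t$-fact $F_0$ with $z_0$ at one position and distinct fresh constants elsewhere. Partition the constants into three *blocks*:

- $X$ contains the constants of $F_0$.
- $U$ contains the constants of $F_1$ and $F_2$ other than $z_0$ and $z_2$.
- $Y$ contains all remaining constants, including $z_\ell$.

A *test database* is specified by disjoint copies of these blocks and a set of *links*. Each link joins a copy of $U$ to a copy of $X$ or of $Y$. The database contains a copy of $F_0$ for each copy of $X$, and copies of $F_3,\dots,F_\ell$ for each copy of $Y$. For each link, it contains the corresponding copy of $F_1$ or $F_2$. We always choose its constants outside the program under consideration.

**Lemma 5.** *Let $X'$ and $Y'$ be copies of $X$ and $Y$, and let exactly $n\geq1$ copies of $U$ be linked to both. Then $\mathcal M$ completes the incomplete fact of $X'$ by the copy of $z_\ell$ in $Y'$ exactly when $n\ge\kappa$. Moreover, every schema matched by a path from the copy of $z_0$ in $X'$ to this candidate covers $\omega$.*

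*Proof.* Sending copies to their originals maps complete facts to facts of $\mathcal D_\omega$. This proves the second claim. Since $\omega$ is exposed, it is the only schema that contributes to the score from the copy of $z_0$.

By B.1, a path matching $\omega$ projects to $z_0,\dots,z_\ell$. Its last $\ell-1$ constants lie in a single copy of $Y$, which must be $Y'$. Such paths therefore correspond to the copies of $U$ linked to both $X'$ and $Y'$.

The other constants of $X'$ differ from the candidate and occur in no complete fact, so they contribute nothing. The score is $n\,\mathtt{wt}(\omega)$. □

Let $\mathcal A_n$ have blocks $X,U_1,\dots,U_n,Y$ and all possible links. Let $O$ be the output fact that completes $F_0$ by $z_\ell$. By Lemma 5, a faithful program derives $O$ on $\mathcal A_n$ exactly when $n\ge\kappa$.

### B.4 Proof of Theorem 1

**Faithfulness.** If a rule satisfying (3) fires, the score is at least the left side of (3), because all weights are nonnegative. So the model makes the same prediction.

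Conversely, suppose $s>\beta$. Put $n_{r,\omega}=\min(\#_{\mathcal D}(\omega,c_r,c),\kappa,C(\omega))$, and let $e_r=1$ exactly when $c_r=c$. The resulting rule fires. If $n_{r,\omega}=C(\omega)$ for some $r$ and some $\omega$ of positive weight, that term alone gives (3). Otherwise, the left side of (3) is $s_\kappa$, which exceeds $\beta$ by Lemma 2.

For each of the at most $\delta\nu$ targets and each of the at most $\nu-1$ known positions, there are at most $2(\kappa+1)^{|\Omega|-1}$ choices. This gives the bound.

**Necessity.** Let $\kappa\ge2$, and suppose an MC rule with cardinalities below $\kappa$ derives $O$ on $\mathcal A_\kappa$. It identifies no known constant with the candidate. Each of its nontrivial conditions asks for at most $\kappa-1$ paths from $z_0$ to $z_\ell$, matching a schema that covers $\omega$ by Lemma 5. In $\mathcal A_{\kappa-1}$ there are $\kappa-1$ paths matching $\omega$, so Lemma 1 shows that all these conditions still hold. The rule thus derives $O$ on $\mathcal A_{\kappa-1}$, and no faithful program contains it.

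**Inequalities.** If $\kappa=1$, the program above has no inequalities. If $\kappa\ge2$, merging the copies of $U$ is a homomorphism from $\mathcal A_\kappa$ to $\mathcal A_1$ that fixes $O$. Derivations without inequalities are preserved by this map. Hence no program without inequalities is faithful. □

### B.5 Proof of Lemma 3

**Finite precision.** The numbers $Q^LW(w)\le NQ^L$ and $Q^L\beta\le2^{L\rho}$ are integers, so (4) follows from Lemma 2. Every positive weight is at least $Q^{-L}$, which gives $\kappa\le\theta$. The bit bounds follow because $N\le2^\rho$.

**Real parameters.** Consider the following system in nonnegative real unknowns $(V,\theta)\in\mathbb R^{\Lambda+1}$. For each $\mathbf m\in\{0,\dots,\nu k\}^\Lambda$, require

$$V\cdot\mathbf m\ge\theta\ \text{ if } W\cdot\mathbf m>\beta,\qquad V\cdot\mathbf m\le\theta-1\ \text{ otherwise.}$$

Choose $\eta>0$ such that each of the finitely many values $W\cdot\mathbf m$ above $\beta$ is at least $\beta+\eta$. Then $(W/\eta,\ \beta/\eta+1)$ is a solution.

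A nonempty polyhedron in the nonnegative orthant has a vertex. This vertex solves a nonsingular system of $\Lambda+1$ tight constraints, whose coefficients are integers of absolute value at most $\nu k$. Multiply the vertex by the absolute value of the determinant. This factor is at least one, so feasibility is preserved. By Cramer's rule, the result is integral, with entries at most $(\Lambda+1)!\,(\nu k)^{\Lambda+1}$. As $\nu\le\Lambda$, the bit bound follows.

Finally, take $\mathbf m_w=\sum_{r\ne t}\min(\#_{\mathcal D}(w,c_r,c),k)$. Then $W\cdot\mathbf m=s_k$, and Lemma 2 gives (4). □

### B.6 Proof of Lemma 4

**Distinctness.** Any two positions avoid at least one of the three deleted sets, so they occur together in some $\mathbf u^{(g)}$. By induction on $m$, $\mathsf{Dist}_m(z,\mathbf u)$ holds for constants of $\mathcal D$ exactly when no constant other than $z$ is repeated in $\mathbf u$.

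**Nonrecursiveness.** Order the levels by decreasing $i$. Within a level, list the predicates $\mathsf{Sum}_{i,m}$ by increasing $m$, then $\mathsf{Side}_i$, then $\mathsf{Cnt}_{i,j}$ by increasing $j$. Each rule uses only earlier predicates and those of Section 4.1. Both inductions below follow this order. They use the identity

$$\#_{\mathcal D}(dw,a,c)=\sum_{u:\,(a,u)\in E_d}\#_{\mathcal D}(wK,u,c). \tag{15}$$

**Soundness.** We show that $\mathsf{Cnt}_{i,j}(v,a,c,n)$ implies $n\le\#_{\mathcal D}(v,a,c)$. This is clear for (5).

Suppose $\mathsf{Sum}_{i,m}(dw,a,z,c,\mathbf u,n)$ holds. By (8)–(10) and the claim for level $i+1$, every entry $u_g\ne z$ is an $E_d$-successor of $a$, and

$$n\le\sum_{g:\,u_g\ne z}\#_{\mathcal D}(wK,u_g,c).$$

Rule (7) ensures that these entries are distinct and that $z$ is also a successor. So the number in a $\mathsf{Side}_i$-fact is at most the part of (15) with $u\ne z$. Rule (6) adds at most the term for $z$.

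**Completeness.** Suppose that all letters of $v$ after the $j$-th are idle, and that $1\le n\le\min(\#_{\mathcal D}(v,a,c),k_i)$. We show that $\mathsf{Cnt}_{i,j}(v,a,c,n)$ is derived. If $j=0$, then $a=c$ and $n=1$, so (5) applies.

Let $j\ge1$ and $v=dw$. By (15), we can write $n=\sum_un_u$ over the $E_d$-successors of $a$, with integers $0\le n_u\le\#_{\mathcal D}(wK,u,c)$. Choose $z$ with $n_z$ largest. All letters of $wK$ after the $(j-1)$-th are idle, so $\mathsf{Cnt}_{i,j-1}(wK,z,c,n_z)$ holds by induction.

At most $n-1\le m_i$ other successors have $n_u>0$. There are none at the last level, where $k_i=1$. Each of them satisfies $n_u\le\lfloor n/2\rfloor\le k_{i+1}$, so $\mathsf{Cnt}_{i+1,L}(wK,u,c,n_u)$ holds by induction. List them in $\mathbf u$ and pad with $z$. Rules (7)–(10) derive $\mathsf{Side}_i(dw,a,z,c,n-n_z)$, and (6) derives the required fact. All numbers involved are at most $k<2^B$.

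**Size.** Fix a level $i$. The indices $m$ needed for $\mathsf{Sum}_{i,m}$ have the form $\lfloor m_i/2^g\rfloor$ or $\lceil m_i/2^g\rceil$. The indices needed for $\mathsf{Dist}_m$ decrease geometrically, since $m-\lfloor m/3\rfloor\le4m/5$ for $m\ge3$. In both cases there are $O(\lambda)$ indices, their sum is $O(m_i)$, and each rule has size $O(m+B)$.

Rule (7) has size $O(m_i+B)$. Rules (5) and (6) contribute $L+1$ rules of size $O(B)$. There are $O(\lambda)$ levels and $\sum_im_i\le\sum_ik_i\le2k$, which gives both bounds. □

### B.7 Proof of Theorem 2

Every argument position is either a *bit position*, used for codes, or a *data position*. No variable occurs in positions of both kinds. In derived facts, bit positions hold only $0$ or $1$, and data positions hold only constants of $\mathcal D$. It is therefore irrelevant whether $0$ and $1$ occur in $\mathcal D$.

**Faithfulness.** Let $a,c$ be constants of $\mathcal D$ and let $w\in[K]^L$. By Lemma 4 and rules (11) and (12), the largest $n$ such that $\mathsf{Tot}_L(w,a,c,n)$ holds is $V(w)\min(\#_{\mathcal D}(w,a,c),k)$. By downward induction using (13), the largest $n$ such that $\mathsf{Tot}_j(v,a,c,n)$ holds is the sum of these values over the words with prefix $v$. The choice of $B$ excludes overflow, here and in the rule for $\mathsf{Wt}$. Hence (14) fires exactly when (4) holds, and Lemma 3 gives faithfulness. The rules of Section 4.3 introduce no recursion.

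**Size.** For fixed $e$ and all $x\ge2$, we have

$$x\lambda^e=O(k+x\log^ex). \tag{16}$$

Indeed, if $k\le x^2$ then $\lambda\le2\log_2x$, and otherwise $x\lambda^e\le\sqrt k\,\lambda^e=O(k)$.

For finite precision, each target contributes $O(NLK)$ rules of total size $O(NLKB)$. So the program has $O(\mu+\lambda(L+\lambda))$ rules, where $\lambda=O(L\rho)$ by Lemma 3. Its size is

$$O\big(k+BL\lambda+B\lambda^2+B^2+K(\nu+B)+\mu B\big).$$

We have $B=O(L\rho)$ and $\log(BL)=O(\rho)$. By (16), $BL\lambda+B\lambda^2=O(k+L^2\rho^2)$. Since $L,K,\nu\le\mu$, the total is $O(\kappa+\mu^2\rho^2)$. This proves item 1.

For real parameters, the term $\mu B$ is replaced by $\tau(\Lambda+LK)B$. Here $B=O(\Lambda(\lambda+\log\Lambda))$, and $\tau$, $\nu$ and $LK$ are at most $\Lambda$. The size is thus $O(k+\Lambda^3(\lambda+\log\Lambda)^3)$, which is $O(\kappa+\Lambda^4)$ by (16). This proves item 2.

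**Width.** Instantiate the bit variables of each rule in all possible ways, and move the bit arguments of each atom into its predicate name. The resulting program is nonrecursive, has no constants, and has the same outputs. Only data variables remain. Rules that mention input predicates have at most $\nu$ of them. All other rules have at most $m_0+3=k+2$. This proves item 3. □

### B.8 Proof of Theorem 3

We use the databases of B.3. Consider a partial injection between the blocks of two test databases that sends each block to one of the same kind. It induces an injection on constants, which we extend by the identity on the program's constants. Such a map preserves the truth value of every inequality. A fact or grounding *touches* a block if it uses a constant of that block.

**Without negation.** Let $\mathcal B$ have blocks $X_0,X_1,Y_0,Y_1,U_1,\dots,U_{\kappa+1}$, and all links except $\{X_0,U_{\kappa+1}\}$ and $\{U_1,Y_0\}$. Exactly $\kappa-1$ copies of $U$ are linked to both $X_0$ and $Y_0$. By Lemma 5, the model does not produce the copy $O'$ of $O$ on $X_0$ and $Y_0$.

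Call a partial injection $f$ as above from $\mathcal A_\kappa$ to $\mathcal B$ *legal* if its image does not contain both ends of a missing link.

A legal map extends legally to any superset $J$ of its domain with $|J|\le\kappa+1$. To see this, first send $X$ to $X_1$ if it is in $J$ and not yet mapped, and likewise send $Y$ to $Y_1$. Suppose the image contains $e$ of the two blocks $X_0,Y_0$. Then $\kappa+1-e$ copies of $U$ in $\mathcal B$ are permitted, and they include those already used. The set $J$ contains at most $\kappa+1-e$ copies of $U$, so the extension can be completed.

Suppose a faithful program has width at most $\kappa+1$. We claim that if a fact $F$ holds in its fixpoint on $\mathcal A_\kappa$, and $f$ is legal and defined on the blocks touched by $F$, then $f(F)$ holds in its fixpoint on $\mathcal B$.

We use induction on the round in which $F$ is derived. For input facts, the claim follows from legality. Otherwise, $F$ is derived by a grounding that touches a set $J$ of at most $\kappa+1$ blocks. Restrict $f$ to the blocks touched by $F$, and then extend it legally to $J$. By induction, the images of all body atoms hold on $\mathcal B$. Inequalities are preserved, so the same rule derives $f(F)$.

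Apply the claim to $O$ and the legal map $X\mapsto X_0$, $Y\mapsto Y_0$. The program derives $O'$ on $\mathcal B$, which contradicts faithfulness.

**With stratified negation.** Suppose a program has width at most $\kappa-1$. Evaluate it on $\mathcal A_\kappa$ and $\mathcal A_{\kappa-1}$ in parallel, running each stratum until it has converged on both. Consider the partial injections $f$ that fix $X$ and $Y$. We claim that, after every round, a fact $F$ touching only blocks in the domain of $f$ holds on $\mathcal A_\kappa$ exactly when $f(F)$ holds on $\mathcal A_{\kappa-1}$.

This is true initially, because all links are present. A grounding that derives $F$ touches at most $\kappa-1$ copies of $U$. Restrict $f$ to $X$, $Y$ and the copies touched by $F$, and extend it to the copies touched by the grounding. By induction, this map preserves positive and negated body atoms, so $f(F)$ is derived. The converse follows in the same way from $f^{-1}$.

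The program therefore derives $O$ on both databases or on neither, and it is not faithful. □

### B.9 Proof of Proposition 1

For the target $(1,2)$, give weight one to the two forward transitions at every step. Set all other entries to zero, and let $\beta=2^{L-1}-1$. The positive-weight schemas are the $2^L$ forward words of length $L$. All are exposed by Lemma 1, so $\kappa=2^{L-1}$.

Fix a faithful flat program, and choose all constants below outside it. For a set $S$ of $\kappa$ forward words, let $\mathcal D_S$ contain $P_1^2(a)$ and internally disjoint paths from $a$ to $c$, one spelling each word of $S$. Some rule derives $\hat P_1(a,c)$ on $\mathcal D_S$.

Suppose the same rule does so for two sets $S\ne S'$, with groundings $\sigma$ and $\sigma'$. Form the direct product $\mathcal D_S\times\mathcal D_{S'}$. Its constants are pairs, and it contains a fact exactly when both projections are facts. The grounding $x\mapsto(x\sigma,x\sigma')$ satisfies all body atoms, and every inequality that $\sigma$ satisfies. So the rule derives $\hat P_1((a,a),(c,c))$.

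Path counts multiply in the product. The score of this completion is therefore $|S\cap S'|\le\beta$, a contradiction. Hence each of the $\binom{2\kappa}{\kappa}$ sets needs its own rule. □

### B.10 Proof of Proposition 2

Take a CNF formula with $L\ge2$ variables and $m$ clauses. Use two binary predicates, and identify their forward transitions with the two truth values. Let $N=m+1$, $\rho=\mu$ and $\beta=1/2$, so that $\|\mathcal M\|=\mu^2$. Only forward transitions for the target $(1,2)$ receive nonzero entries.

For $i\le m$, let $\mathbf b(i,j,d)$ be $0$ if giving value $d$ to variable $j$ satisfies clause $i$, and $1$ otherwise. In the last component, both forward transitions have weight $2^{-\mu}$ at the first step and weight $1$ at later steps. The weight of an assignment is then $2^{-\mu}$ plus the number of clauses it falsifies. All positive-weight schemas have length $L$, so all are exposed.

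If the formula is unsatisfiable, then $\kappa=1$, and Theorem 2 gives a faithful program of size $O(\mu^4)$. The supposed algorithm then halts within a fixed polynomial in $\mu$.

If the formula is satisfiable, then $\kappa>2^{\mu-1}$. By Theorem 3, the algorithm cannot write its output within that polynomial bound once $\mu$ is large. Running it with a clock thus decides satisfiability in polynomial time. □
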